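\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{dfn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem{ex}[thm]{Example}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ins}{{\rm Ins}_{t,\sigma}^{N}}

\begin{document}
\title{The order of the entanglement-breaking\\threshold for random insertions\\of a fixed quantum state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the order of the number of random insertions at which a quantum insertion channel stops carrying entanglement.
The channel inserts $t$ copies of a fixed qudit state $\sigma$ at uniformly random unknown positions among $N$ qudits.
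First, for invertible $\sigma$, we show that it becomes close in diamond norm to a measure-and-prepare channel at $t=\Theta(N\ln N/\ln\ln N)$, with constants depending on $\sigma$.
Next, we show that the threshold has order $N^2$ if $\sigma$ has a one-dimensional kernel, and that there is no threshold if the kernel is larger.
For invertible $\sigma$, large $\gamma=t/N$ and $N\geq\gamma^{14}$, we also prove that the two-way assisted quantum and secret-key capacities are $\gamma^{-\Theta(\gamma)}$ per qudit.
Hence random insertions can harm entanglement far more than random deletions, although the two errors are equivalent for exact error correction.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A deletion takes a qudit away from the receiver.
An insertion looks milder, because every transmitted qudit arrives undisturbed and in the right order.
The receiver only lacks the knowledge of which qudits were transmitted and which were added.
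We ask how many insertions it takes before this ignorance has the same effect as measuring the whole input.

Quantum insertion/deletion channels were introduced by Leahy, Touchette and Yao \cite{LTY}.
Short codes for one deletion and one insertion were given in \cite{NH,Hag}.
Shibayama and Ouyang \cite{SO} defined channels that insert separable states, and proved that a code exactly corrects $t$ such insertions if and only if it exactly corrects $t$ deletions.
The equivalence was extended to entangled insertions by Bulled and Ouyang \cite{BO} for permutation-invariant codes, and by Nakamura, Sato and Nozaki \cite{NSN} for all codes.
Approximate codes for deletions are constructed in \cite{EAB}.

Classically, the equivalence is due to Levenshtein \cite{Lev}, and channels that insert a fixed symbol at random have been studied under the name of intermittent communication \cite{KL}.
In the quantum case, the equivalence and the no-cloning theorem rule out exact codes for $t\geq N/2$ insertions.
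They do not limit entanglement distribution or key distribution, where the two parties may talk to each other and tolerate a small error.
To our knowledge, the number of insertions that defeats these tasks has not been determined.

This paper finds its order for uniformly random insertions of any fixed state $\sigma$.
When $\sigma$ is invertible, for instance maximally mixed, the answer is $N\ln N/\ln\ln N$.
Beyond this threshold the channel is close to one that measures its input, while a classical bit survives as long as $t=o(N^2)$.
Thus lengthening the sequence by a factor $\ln N$ leaves a vanishing amount of distillable entanglement.
In contrast, shortening it by a factor $N^{1/6}$ through random deletions leaves an unbounded amount (Example \ref{exdel}).

For the converse, we write the channel as a measurement followed by a state preparation, where the measurement operators may have negative eigenvalues.
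Signed expansions of this kind were used in \cite{BCJ} to prove separability near the maximally mixed state.
Ours is built from an unbiased tomography estimator \cite{GPS,PSTW}.
The main step is an induction over length scales.
It shows that the operators, which act on many qudits at once, are positive except with probability $\gamma^{-\Omega(\gamma)}$, where $\gamma=t/N$.
A heralding protocol shows that this exponent has the right order.

The paper is organized as follows.
Section \ref{pre} fixes the notation and states the main results, Theorems \ref{main1} and \ref{main2}.
Section \ref{lems} constructs the signed representation, and Section \ref{pos} proves its positivity.
Section \ref{dil} gives the converse at the scale $N^2$.
Section \ref{her} describes the heralding protocols.
Section \ref{prf} assembles the proofs, and Section \ref{conc} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
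\section{Preliminaries}\label{pre}

We fix an integer $q\geq2$ and a density matrix $\sigma$ on $\mathbb{C}^q$.
Let $|0\rangle,\dots,|q-1\rangle$ be an orthonormal eigenbasis of $\sigma$, with eigenvalues $\lambda_0\geq\dots\geq\lambda_{q-1}$.
Constants, including those implicit in the word ``large'', depend only on $\sigma$.
We write $\|X\|$ for the operator norm, $\I$ for an identity matrix, and $\succeq$ for the positive semi-definite order.
A Hermitian matrix $X=X_+-X_-$ has positive part $X_+$ and negative part $X_-$.
For channels, $d(\mathcal{M},\mathcal{N})\coloneqq\frac12\|\mathcal{M}-\mathcal{N}\|_\diamond$.
An ebit is the state $|\Phi\rangle\coloneqq(|00\rangle+|11\rangle)/\sqrt2$.
Entropies $H$ are in bits.
The sender is Alice and the receiver is Bob.

\subsection{Entanglement breaking and two-way capacities}

A channel is entanglement breaking (EB) if it measures its input and prepares a state that depends on the outcome \cite{HSR}.
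Define
\[
\Lambda(\mathcal{N})\coloneqq\min\{x\mid x\mathcal{E}-\mathcal{N}\text{ is completely positive for some EB channel }\mathcal{E}\}.
\]
Directly from the definition, $\Lambda$ is convex and submultiplicative under tensor products, and $\Lambda(\mathcal{M}\circ\mathcal{N})\leq\Lambda(\mathcal{N})$.
An optimal $\mathcal{E}$ satisfies $\Lambda\mathcal{E}=\mathcal{N}+(\Lambda-1)\mathcal{M}$ for some channel $\mathcal{M}$, so
\begin{align}
d(\mathcal{N},\mathcal{E})\leq\Lambda(\mathcal{N})-1.\label{dist}
\end{align}

Let $Q_2(\mathcal{N})$ and $K_2(\mathcal{N})$ be the capacities for ebits and for secret key when unlimited two-way public classical communication is allowed.

\begin{fact}\label{cap}
The following hold for every channel $\mathcal{N}$.
\begin{itemize}
\item[1.] (Christandl and M\"uller-Hermes \cite{CM}) $Q_2(\mathcal{N})\leq K_2(\mathcal{N})\leq\log_2\Lambda(\mathcal{N})$.
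\item[2.] (Devetak and Winter \cite{DW}) Suppose that one use of $\mathcal{N}$, local operations and classical communication produce a state in which Alice holds $R$ and Bob holds $B$. Then $Q_2(\mathcal{N})\geq-H(B|R)$.
\end{itemize}
\end{fact}

The bound in \cite{CM} is the max-relative entropy of entanglement of $\mathcal{N}$, which is at most $\log_2\Lambda(\mathcal{N})$ by definition.

\begin{dfn}
A sequence of channels $\mathcal{N}_N$ \emph{breaks entanglement} if $d(\mathcal{N}_N,\mathcal{E}_N)\to0$ for some EB channels $\mathcal{E}_N$.
It \emph{carries an ebit} if one use of $\mathcal{N}_N$, with local operations and two-way classical communication, produces a two-qubit state $\rho_N$ shared by Alice and Bob with $\langle\Phi|\rho_N|\Phi\rangle\to1$.
\end{dfn}

No postselection is allowed here.
The two properties exclude each other, since a separable state has overlap at most $1/2$ with $|\Phi\rangle$.

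\subsection{Random insertion channels}

\begin{dfn}[random $t$-insertion channel $\Ins$]
For $0\leq k\leq M$, let $\W_{k,M}$ be the following channel from $k$ qudits to $M$ qudits, which we call slots.
It draws a uniformly random set $P$ of $k$ slots, places the input qudits on $P$ in their original order, and fills every other slot with an independent copy of $\sigma$.
The set $P$ is not revealed.
We put $\Ins\coloneqq\W_{N,N+t}$.
\end{dfn}

This is the $t$-insertion channel of \cite{SO} with inserted state $\sigma^{\otimes t}$ and uniform positions.
Inserting independent random states with mean $\sigma$ gives the same channel.
A uniform subset of a uniform subset is uniform, so
\begin{align}
\W_{M,M'}\circ\W_{k,M}=\W_{k,M'}\qquad(k\leq M\leq M').\label{semi}
\end{align}
We use the usual Chernoff bounds and the following facts on sampling.

\begin{fact}[\cite{Hoe,JP}]\label{samp}
Let $P$ be a uniformly random $k$-subset of a finite set, and let $k_1,\dots,k_b$ be the sizes of its intersections with fixed disjoint sets.
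Then
\[
\Pr(|k_i-\E k_i|>u)\leq2e^{-2u^2/k}\quad(u>0),\qquad \E x^{k_i}\leq e^{x\E k_i}\quad(x\geq1).
\]
Moreover, $\E\prod_i\varphi(k_i)\leq\prod_i\E\varphi(k_i)$ for every non-negative non-decreasing function $\varphi$.
\end{fact}

\subsection{Our main theorems}

\begin{thm}\label{main1}
Fix $\sigma$, let $t=t(N)$, and let $N\to\infty$.
\begin{itemize}
\item[1.] Suppose that $\sigma$ is invertible. There are constants $0<c<C$ such that $\Ins$ carries an ebit if $t\leq cN\ln N/\ln\ln N$, and breaks entanglement if $t\geq CN\ln N/\ln\ln N$.
\item[2.] Suppose that $\dim\ker\sigma=1$. Then $\Ins$ carries an ebit if $t/N^2\to0$, and breaks entanglement if $t/N^2\to\infty$.
\item[3.] Suppose that $\dim\ker\sigma\geq2$. Then $\Ins$ carries an ebit for every $t$.
\end{itemize}
\end{thm}

\begin{thm}\label{main2}
Let $\sigma$ be invertible.
There are positive constants $c,C,\gamma_0$ such that, whenever $\gamma\coloneqq t/N\geq\gamma_0$ and $N\geq\gamma^{14}$,
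\[
N\gamma^{-C\gamma}\leq Q_2(\Ins)\leq K_2(\Ins)\leq\log_2\Lambda(\Ins)\leq N\gamma^{-c\gamma}.
\]
\end{thm}

Random deletions behave very differently.

\begin{ex}\label{exdel}
Let $\gamma$ be a large even integer and $N=\gamma^6$.
Consider the channel that deletes all but $\gamma^5$ uniformly chosen qubits.
Alice sends $\gamma^2$ blocks of $L=\gamma^4$ qubits.
The symmetric subspace of each block, of dimension $L+1$, is maximally entangled with a reference that she keeps.
Bob cuts the output into groups of $\gamma^3$ qubits and keeps the middle half of each group.
By Fact \ref{samp}, except with probability $2\gamma^2e^{-\gamma/8}$, the qubits kept from the $j$th group come from the $j$th block for every $j$.
The other qubits of a block are maximally mixed on their own symmetric subspace.
By continuity of the conditional entropy,
\[
-H(B|R)=\gamma^2\log_2\frac{L+1}{L+1-\gamma^3/2}+o(1)\geq\frac{\gamma}{2}.
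\]
Hence this deletion channel has $Q_2\geq N^{1/6}/2$.
On the other hand, Theorem \ref{main2} gives $K_2(\Ins)\to0$ for $t=\lceil N\ln N\rceil$ and invertible $\sigma$.
\end{ex}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lemmas of signed representation}\label{lems}

In this section and the next, $\sigma$ is invertible.
We put $\lambda\coloneqq\lambda_{q-1}$, $D\coloneqq q^2$ and $A\coloneqq12D^2/\lambda^2$.

\begin{lem}\label{signed}
Suppose that a channel has the form $\mathcal{N}(\rho)=\E[\Tr(\rho Z)\,\omega]$, where $Z$ is a bounded random Hermitian matrix and $\omega$ is a random state.
Then $\Lambda(\mathcal{N})\leq\|\E Z_+\|\leq1+\E\|Z_-\|$.
\end{lem}

\begin{proof}
Let $x=\|\E Z_+\|$ and let $\omega_0$ be any state.
The map
\[
\rho\mapsto\E[\Tr(\rho Z_+)\,\omega]+\Tr\big(\rho(x\I-\E Z_+)\big)\,\omega_0
\]
is $x$ times an EB channel, and subtracting $\mathcal{N}$ from it leaves a completely positive map.
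Trace preservation gives $\E Z=\I$, so $\E Z_+=\I+\E Z_-$.
\end{proof}

The next lemma is a tomography statement read backwards.
The measurement and its tail bound go back to Haah et al.\ \cite{HHJ}, and the unbiased estimator is that of \cite{GPS,PSTW}.
We give a proof in the form that we need.

\begin{lem}\label{tomo}
For each $r\geq1$ there are a random state $\omega$ on $r$ qudits, a random Hermitian matrix $G$ on one qudit and a random number $y\geq0$ such that
\begin{itemize}
\item[1.] $\E\omega=\sigma^{\otimes r}$ and $\E[\Tr(\rho G)\,\omega]=r\W_{1,r}(\rho)$ for all $\rho$;
\item[2.] $G\succeq-(q/\lambda)\I$ and $\|G\|\leq(D+r)/\lambda$;
\item[3.] $\|G-r\I\|\leq(ry+D)/\lambda$ and $\E e^{ry^2}\leq(r+1)^D$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\varrho$ be the first marginal of a Haar random unit vector of $\mathbb{C}^q\otimes\mathbb{C}^q$, and write $\E_0$ for its expectation.
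The $r$th moment of this vector is the projector onto the symmetric subspace divided by its dimension $d_r\leq(r+1)^D$.
Hence
\[
\Gamma_r\coloneqq\E_0\varrho^{\otimes r}=\frac{\sum_{\pi\in S_r}q^{{\rm cyc}(\pi)}\pi}{D(D+1)\cdots(D+r-1)},
\]
where $\pi$ permutes the tensor factors and has ${\rm cyc}(\pi)$ cycles.
In particular, $\Gamma_r$ commutes with all $r$th tensor powers.
The $r$th power of a purification of a state $\nu$ lies in the symmetric subspace.
As in \cite{CKR}, this gives
\begin{align}
\nu^{\otimes r}\preceq d_r\Gamma_r\quad\text{for every state }\nu,\label{post}
\end{align}
and so $\Gamma_r$ is invertible.

Every element of $S_{r+1}$ is uniquely of the form $\pi$ or $(i\ \,r{+}1)\pi$ with $\pi\in S_r$ and $i\leq r$.
Therefore
\[
(D+r)\Gamma_{r+1}=\Big(q\I+\sum_{i\leq r}(i\ \,r{+}1)\Big)(\Gamma_r\otimes\I).
\]
Multiply by a matrix $Y$ on the last factor and trace that factor out.
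With $Y_i$ denoting $Y$ acting on the $i$th factor, we obtain
\begin{align}
\E_0\Big[\Tr\big(Y((D+r)\varrho-q\I)\big)\,\varrho^{\otimes r}\Big]\Gamma_r^{-1}=\sum_{i\leq r}Y_i.\label{unb}
\end{align}

Put $y=\|\varrho-\sigma\|$ and
\[
G=\sigma^{-1/2}\big((D+r)\varrho-q\I\big)\sigma^{-1/2},\qquad
\Omega=(\sigma^{1/2}\varrho\,\sigma^{1/2})^{\otimes r}\,\Gamma_r^{-1}\succeq0.
\]
Then $\E_0\Omega=\sigma^{\otimes r}$.
We give $\varrho$ the law that has density $\Tr\Omega$ with respect to its original law, and set $\omega=\Omega/\Tr\Omega$.
Statement 1 follows by taking $Y=\sigma^{-1/2}\rho\,\sigma^{-1/2}$ in (\ref{unb}) and multiplying on both sides by $(\sigma^{1/2})^{\otimes r}$.
Statement 2 and the first half of statement 3 follow from the formula for $G$.

Finally, let $\nu=(\sigma^{1/2}\varrho\,\sigma^{1/2})^{1/2}$ and $f=\Tr\nu$.
By (\ref{post}), $\nu^{\otimes r}\Gamma_r^{-1}\preceq d_rf^r\I$, so $\Tr\Omega\leq d_rf^{2r}$.
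The Fuchs--van de Graaf inequality gives $f^2\leq1-\frac14\|\varrho-\sigma\|_1^2\leq e^{-y^2}$.
Thus $\E e^{ry^2}=\E_0[e^{ry^2}\Tr\Omega]\leq d_r$.
\end{proof}

The states in Lemma \ref{tomo} are permutation invariant, so they cannot represent two or more ordered inputs.
We repair this by treating a random half of the slots one by one.

\begin{lem}\label{cell}
For each $m\geq2$ there are, on one probability space, a random state $\omega$ on $m$ qudits and random Hermitian matrices $F_j$ on $j$ qudits $(0\leq j\leq m)$, with $F_0=1$, such that
\begin{itemize}
\item[1.] $\W_{j,m}(\rho)=\E[\Tr(\rho F_j)\,\omega]$ for all $j$ and $\rho$;
\item[2.] $\|F_j\|\leq A^j$ for all $j$, and $F_1\succeq-(A/m)\I$;
\item[3.] $\E\exp(m\|F_1-\I\|^2/A)\leq m^A$.
\end{itemize}
\end{lem}

\begin{proof}
Mark each slot independently with probability $1/2$, and let $r$ be the number of unmarked slots.
On the unmarked slots take a triple $(\omega',G,y)$ from Lemma \ref{tomo}, with $G=0$ and $y=0$ if $r=0$.
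On each marked slot $i$ take an independent pair $(\omega_i,G_i)$ from the one-qudit case of that lemma.
Thus $\E\omega_i=\sigma$ and $\E[\Tr(\rho G_i)\,\omega_i]=\rho$.
Let $\omega$ be the tensor product of all these states, and put
\[
F_1=\frac2mG,\qquad
F_j=2^j\binom mj^{-1}\sum_{\substack{i_1<\dots<i_j\\ \text{all marked}}}G_{i_1}\otimes\dots\otimes G_{i_j}\quad(j\geq2).
\]
A given slot is unmarked with probability $1/2$, and $j$ given slots are all marked with probability $2^{-j}$.
This proves statement 1 for product inputs, and hence for all inputs by linearity.
Statement 2 follows from Lemma \ref{tomo}, since $A\geq2(D+1)/\lambda$.

Let $u=(2r-m)/\sqrt m$.
This is a normalized sum of independent signs, so $\E e^{u^2/4}\leq\sqrt2$.
Lemma \ref{tomo} gives $\sqrt m\,\|F_1-\I\|\leq|u|+2\sqrt r\,y/\lambda+2D/\lambda$, and hence
\[
m\|F_1-\I\|^2/A\leq u^2/4+ry^2+1.
\]
The expectation in statement 3 is therefore at most $e\sqrt2\,(m+1)^D\leq m^A$.
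\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Measurement operators for insertion errors}\label{pos}

Here we multiply the representations of Lemma \ref{cell} and show that the resulting operators are positive with very high probability.

Let $g$ be a large real number, and put $m=\lceil\sqrt g\,\rceil$ and $\eta=g^{-1/5}$.
Cut the slots into \emph{cells} of $m$ consecutive slots.
Give each cell $v$ an independent copy $(\omega^v,F^v_0,\dots,F^v_m)$ of the objects in Lemma \ref{cell}, and let $\delta_v=\|F_1^v-\I\|\leq A+1$.
For an interval $W$ of $n$ cells, define
\[
\delta_W\coloneqq\frac1n\sum_{v\in W}\delta_v,\qquad
Z_{W,k}\coloneqq\binom{nm}{k}^{-1}\sum_{|P|=k}\ \bigotimes_{v\in W}F^v_{|P\cap v|},
\]
where $P$ runs over sets of slots of $W$ and the factors are ordered from left to right.
Given the numbers $|P\cap v|$, a uniform set $P$ is uniform in each cell, independently over the cells.
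Hence
\begin{align}
\W_{k,nm}(\rho)=\E\Big[\Tr(\rho Z_{W,k})\bigotimes_{v\in W}\omega^v\Big],\qquad\|Z_{W,k}\|\leq A^k.\label{rep}
\end{align}

\begin{lem}\label{crude}
Let $g$ be large, let $W$ have $n$ cells, and let $k\leq16nm/g$. Then
\begin{itemize}
\item[1.] $\|Z_{W,k}\|\leq e^{k(\delta_W+\eta)}$;
\item[2.] $Z_{W,k}\succeq\big(e^{-2k(\delta_W+\eta)}-A^k(k^2/n+k/m)\big)\I$, provided that $\delta_W+\eta\leq1/2$.
\end{itemize}
\end{lem}

\begin{proof}
Fix the matrices $F^v_j$, and draw the points of $P$ one at a time without replacement.
Note that $k/n=O(g^{-1/2})=o(\eta)$.

For statement 1, give a point the weight $1+\delta_v$ if it is the first to land in its cell $v$, and the weight $A^2$ otherwise.
Since $A^j\leq A^{2(j-1)}$ for $j\geq2$, the product of the weights bounds the norm of the tensor product.
Given the earlier points, each weight has mean at most
\[
\frac{m}{nm-k}\big(n(1+\delta_W)+kA^2\big)\leq1+\delta_W+\eta.
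\]
This proves statement 1.

For statement 2, some cell receives two points with probability at most $k^2/n$, and the corresponding terms have norm at most $A^k$.
In every other term, replace each $F_1^v$ by $(F_1^v)_+$.
By Lemma \ref{cell}, this changes the term by at most $kA^k/m$ in norm.
Now $(F_1^v)_+\succeq(1-\delta_v)_+\I$.
Give a point the weight $(1-\delta_v)_+$ if it is the first in its cell $v$, and the weight $0$ otherwise.
Each empty cell is hit with probability at least $1/n$.
So, given the earlier points, each weight has mean at least $1-\delta_W-k/n\geq e^{-2(\delta_W+\eta)}$.
\end{proof}

Because of the factor $A^k$, statement 2 proves positivity only for $k=O(\ln g)$.
We extend it to $k$ of order $g\ln g$ by repeated doubling.
Put
\[
\varepsilon=10^{-3},\qquad a=\frac1{4\ln(eA^8)},\qquad\theta=\frac{\varepsilon^2}{16A\ln(eA)},\qquad n_0=\Big\lceil\frac{ag\ln g}{m}\Big\rceil,
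\]
and let $h$ be the largest integer with $2^h\leq\theta g$.
A \emph{block} consists of $2^hn_0$ cells.
Halving it repeatedly gives the intervals of \emph{level} $r=h,\dots,0$, which have $2^rn_0$ cells each.
Define
\[
\kappa_r=\frac{2^rn_0m}{g},\qquad\xi_r=2^{-r/4}+\frac1{\ln g},\qquad\beta_r=8-\sum_{i=1}^r\xi_i.
\]
Then $\kappa_0=a\ln g+o(1)$ and $\kappa_h=\Theta(g\ln g)$.
Also $1\leq\beta_r\leq8$, because $\sum_{i\geq1}2^{-i/4}<5.3$ and $h/\ln g<1.5$.
We call the block \emph{good} if
\[
\delta_W+\eta\leq\varepsilon\xi_r^2\quad\text{for every $r\leq h$ and every interval $W$ of level $r$.}
\]

\begin{lem}\label{good}
For large $g$, the block is good except with probability at most $(eA)^{-\kappa_h}$.
\end{lem}

\begin{proof}
Let $W$ have level $r$ and $n$ cells, and put $u=\varepsilon\xi_r^2/2$.
Since $u\geq\varepsilon/(2\ln^2g)$, for large $g$ we have $\eta\leq u$ and $A\ln m\leq mu^2/(2A)$.
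If $W$ violates the condition, then $\delta_W>u$, and so $\sum_{v\in W}\delta_v^2>nu^2$.
By independence, Lemma \ref{cell} and Markov's inequality, this has probability at most
\[
m^{An}e^{-nmu^2/A}\leq e^{-nmu^2/(2A)}\leq e^{-\varepsilon^2g\kappa_0/(8A)}.
\]
The last step uses $nm=2^rg\kappa_0$ and $\xi_r^4\geq2^{-r}$.
There are at most $2g$ intervals, and $\kappa_h\ln(eA)\leq\varepsilon^2g\kappa_0/(16A)$.
A union bound completes the proof.
\end{proof}

\begin{lem}\label{positive}
Let $g$ be large and let the block $W_*$ be good.
Then $Z_{W_*,k}\succeq0$ for all $k\leq\kappa_h$.
\end{lem}

\begin{proof}
Put $\zeta=1/\ln^2g$.
We prove by induction on $r$ that every interval $W$ of level $r$ satisfies
\begin{align}
Z_{W,k}\succeq\exp\big(-16\kappa_r\delta_W-(2^{r+1}-1)\zeta\big)\I\qquad(0\leq k\leq\beta_r\kappa_r).\label{ind}
\end{align}
The case $k=0$ is trivial.

Let $r=0$, so that $k\leq8\kappa_0$.
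Goodness gives $\delta_W+\eta\leq4\varepsilon$, and in particular $e^{16\kappa_0\delta_W}\leq e^{\kappa_0}$.
Also $k^2/n_0+k/m=O(g^{-1/2}\ln g)$ and $(eA^8)^{\kappa_0}=O(g^{1/4})$.
By Lemma \ref{crude},
\[
e^{16\kappa_0\delta_W}Z_{W,k}\succeq\big(e^{-16\kappa_0\eta}-O(g^{-1/4}\ln g)\big)\I\succeq e^{-\zeta}\I.
\]

Now let $r\geq1$, and let $W',W''$ be the halves of $W$.
Then
\[
Z_{W,k}=\sum_l\pi_l\,Z_{W',l}\otimes Z_{W'',k-l},
\]
where $\pi_l$ is the probability that $l$ points of $P$ lie in $W'$.
Put $x=\xi_r^2\kappa_r$, and note that $x\geq\kappa_0$.
Call $l$ balanced if $|l-k/2|\leq\xi_r\kappa_r/2$.

If $l$ is balanced, then $l$ and $k-l$ are at most $(\beta_r+\xi_r)\kappa_r/2=\beta_{r-1}\kappa_{r-1}$.
Since $\delta_{W'}+\delta_{W''}=2\delta_W$, the induction hypothesis gives
\[
Z_{W',l}\otimes Z_{W'',k-l}\succeq y\I,\qquad y\coloneqq\exp\big(-16\kappa_r\delta_W-(2^{r+1}-2)\zeta\big).
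\]
For large $g$ we have $2^{r+1}\zeta\leq2x/\kappa_0\leq\varepsilon x$.
Together with goodness, this shows $y\geq e^{-17\varepsilon x}$.

By Fact \ref{samp} and $k\leq8\kappa_r$, the unbalanced values of $l$ have total probability at most $2e^{-x/16}$.
Since $k\leq16\kappa_{r-1}$, statement 1 of Lemma \ref{crude} applies to both halves for every $l$.
It gives
\[
\|Z_{W',l}\otimes Z_{W'',k-l}\|\leq e^{k(2\delta_W+\eta)}\leq e^{16\varepsilon x}.
\]
Adding the balanced and the unbalanced terms, we obtain
\[
Z_{W,k}\succeq y\big(1-4e^{-x/16+33\varepsilon x}\big)\I\succeq y\big(1-4e^{-\kappa_0/40}\big)\I\succeq ye^{-\zeta}\I.
\]
The last step holds for large $g$, uniformly in $r$, because $e^{-\kappa_0/40}\leq g^{-a/40}=o(\zeta)$.
This proves (\ref{ind}).
The lemma is the case $r=h$, since $\beta_h\geq1$.
\end{proof}

\begin{lem}\label{upper}
There is $c_1>0$ such that $\log_2\Lambda(\Ins)\leq N\gamma^{-c_1\gamma}$ whenever $\gamma=t/N$ is large and $N\geq\gamma^2$.
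\end{lem}

\begin{proof}
Take $g=\gamma/(12A)$, and let $M=g\kappa_h$ be the number of slots in a block.
Apply Lemma \ref{signed} to (\ref{rep}).
For $k\leq\kappa_h$, Lemmas \ref{good} and \ref{positive} give $\Lambda(\W_{k,M})\leq1+A^k(eA)^{-\kappa_h}\leq1+e^{-\kappa_h}$.
For every $k$ we also have $\Lambda(\W_{k,M})\leq A^k$.
In all cases, therefore,
\[
\Lambda(\W_{k,M})\leq\varphi(k)\coloneqq1+e^{-\kappa_h}(eA)^k.
\]

We have $M\leq\gamma^3\leq t$.
Put $b=\lfloor t/M\rfloor$, so that $6AgN=t/2\leq bM\leq t$.
By (\ref{semi}), $\Lambda(\Ins)\leq\Lambda(\W_{N,bM})$.
The channel $\W_{N,bM}$ is the average of $\bigotimes_{i\leq b}\W_{k_i,M}$, where $k_i$ is the number of inputs in the $i$th block.
Here $\E k_i=N/b\leq\kappa_h/(6A)$.
By convexity, submultiplicativity and Fact \ref{samp},
\[
\Lambda(\W_{N,bM})\leq\prod_{i\leq b}\E\varphi(k_i)\leq\big(1+e^{-\kappa_h+e\kappa_h/6}\big)^b\leq\exp\big(\gamma Ne^{-\kappa_h/2}\big).
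\]
The claim follows from $\kappa_h=\Theta(\gamma\ln\gamma)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Dilations for insertion errors}\label{dil}

In this section $\sigma$ is arbitrary.
Let $\mathcal{H}$ be its support, $\Pi$ the projector onto $\mathcal{H}$, and $\sigma^{-1}$ the inverse on $\mathcal{H}$.
Put
\[
s\coloneqq\Tr\sigma^{-1},\qquad\Delta(\rho)\coloneqq\Tr(\Pi\rho)\,\sigma+(\I-\Pi)\rho(\I-\Pi).
\]
We show that many insertions have the effect of $\Delta$ on each input.
The first lemma is a version for channels of the convex-split lemma \cite{ADJ}.
Its proof uses the operator of port-based teleportation \cite{IH}.

\begin{lem}\label{overlap}
The channels $\W_{1,m}$ and $\W_{1,m}\circ\Delta$ have Stinespring isometries $\tilde V$ and $V'$, with a common environment, such that $V'^\dag\tilde V$ is Hermitian and $V'^\dag\tilde V\succeq(1-s/m)_+\I$.
\end{lem}

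\begin{proof}
Let $|\sigma\rangle=\sum_i\lambda_i^{1/2}|ii\rangle$ and $|\chi\rangle=\sum_i\lambda_i^{-1/2}|ii\rangle$, summed over $\lambda_i>0$.
A Stinespring isometry of $\W_{1,m}$ is
\[
V|\psi\rangle=m^{-1/2}\bigoplus_{j=1}^m|\psi\rangle_j\otimes\bigotimes_{i\neq j}|\sigma\rangle_{ii'}.
\]
Unprimed indices are output slots, and the environment is $\mathcal{K}=\bigoplus_j\bigotimes_{i\neq j}\mathcal{H}_{i'}$.
Let $\mathcal{K}'=\mathcal{H}_{0'}\otimes\mathcal{H}_{1'}\otimes\dots\otimes\mathcal{H}_{m'}$.
Define $V'$, with environment $\mathcal{K}'\oplus\mathcal{K}$, by $V'=V$ on $\ker\sigma$ and by $V'|\psi\rangle=|\psi\rangle_{0'}\otimes\bigotimes_i|\sigma\rangle_{ii'}$ on $\mathcal{H}$.
It is a Stinespring isometry of $\W_{1,m}\circ\Delta$.

Let $T:\mathcal{K}'\to\mathcal{K}$ have $j$th component $m^{-1/2}\langle\chi|_{0'j'}$.
Then $V=TV'$ on $\mathcal{H}$.
Write the polar decomposition as $T=U\sqrt X$, where
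\[
X=\frac1m\sum_jX_j,\qquad X_j=|\chi\rangle\langle\chi|_{0'j'},
\]
and $U$ vanishes on $\ker X$.
Let $\tilde V$ be $V$ followed by the isometry $u\mapsto U^\dag u\oplus(\I-UU^\dag)u$ on the environment.
The number of output slots in $\ker\sigma$ distinguishes inputs in $\mathcal{H}$ from inputs in $\ker\sigma$.
So $V'^\dag\tilde V$ is block diagonal.

The block on $\mathcal{H}$ is $V'^\dag\sqrt XV'\succeq0$.
On $\mathcal{H}$ we have $V'^\dag X_jV'=\I$ and $V'^\dag X_iX_jV'=\I$ for $i\neq j$.
As $X_j^2=sX_j$, it follows that $V'^\dag(X-\I)^2V'=\frac{s-1}m\I$.
The inequality $\sqrt x\geq1+\frac12(x-1)-\frac12(x-1)^2$ shows that this block is at least $(1-s/m)\I$.

The block on $\ker\sigma$ is $(1-\Tr(U^\dag\tau U))\I$, where $\tau=\frac1m\bigoplus_j\sigma^{\otimes(m-1)}$ is the state of the environment.
We have $\tau T=T\tau'$ for $\tau'=\frac1m\sigma^{-1}\otimes\sigma^{\otimes m}$.
Hence $\tau'$ commutes with $X$, and $\tau U=U\tau'$.
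Thus $\Tr(U^\dag\tau U)\leq\min\{1,\Tr\tau'\}=\min\{1,s/m\}$.
\end{proof}

\begin{lem}\label{square}
For every $\sigma$, $N$ and $t$,
\[
d\big(\Ins,\ \Ins\circ\Delta^{\otimes N}\big)\leq2N\sqrt{\frac{s}{N+t}}.
\]
\end{lem}

\begin{proof}
Condition on the positions of the even-numbered inputs.
Each odd-numbered input $i$ is then independently uniform on the $m_i$ slots between its neighbors, where the ends of the output count as neighbors.
So the odd-numbered inputs pass through $\bigotimes_i\W_{1,m_i}$.
The tensor product of the overlaps in Lemma \ref{overlap} is at least $(1-\sum_is/m_i)\I$.
Applying $\Delta$ to these inputs therefore changes the conditional channel by at most $(2\sum_is/m_i)^{1/2}$ in the distance $d$.

The mean of $1/m_i$ is the probability that the gap just before input $i$ is empty.
The $N+1$ gaps are exchangeable, so this probability is $N/(N+t)$.
Let $N_1$ and $N_2$ be the numbers of odd-numbered and even-numbered inputs.
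By convexity of $d$ and Jensen's inequality, applying $\Delta$ to the odd-numbered inputs changes $\Ins$ by at most $(2sN_1N/(N+t))^{1/2}$.
The same argument applies to the even-numbered inputs.
Now use the triangle inequality and $\sqrt{N_1}+\sqrt{N_2}\leq\sqrt{2N}$.
\end{proof}

For invertible $\sigma$, Lemma \ref{square} says that the output is nearly independent of the input when $t/N^2\to\infty$.
When $t=o(N^2)$, counting ones distinguishes $|0\rangle^{\otimes N}$ from $|1\rangle^{\otimes N}$, by Chebyshev's inequality.
So classical information is lost only at the scale $N^2$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Heralding protocols for insertion errors}\label{her}

The \emph{$p$-stream} of an infinite input is the sequence of slots in which each slot independently holds the next input with probability $p$.
Otherwise the slot holds an inserted symbol, which is $|i\rangle$ with probability $\lambda_i$.
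In the analysis, the positions and the inserted symbols are classical random variables hidden from Alice and Bob.

\begin{lem}\label{stream}
Let $\gamma\geq1$ be an integer, $t\leq\gamma N$ and $p=1/(4\gamma)$.
Suppose that Alice sends the first $N$ qudits of an infinite input through $\Ins$.
Then Bob can produce the first $2\gamma N$ slots of the $p$-stream, except on an event of probability at most $e^{-N/6}$ that he recognizes.
\end{lem}

\begin{proof}
Let $M$ be the number of slots of the stream before input $N+1$.
Given $M$, these slots are the output of $\W_{N,M}$.
Bob samples $M$ himself.
If $M\geq2\gamma N$, then $M\geq N+t$, and by (\ref{semi}) he may apply $\W_{N+t,M}$.
The first $2\gamma N$ slots hold $N/2$ inputs on average, so $\Pr(M<2\gamma N)\leq e^{-N/6}$.
\end{proof}

Below, $|e_i\rangle$ denotes the string of length $w$ with a $1$ in place $i$ and $0$ elsewhere.

\subsection{Invertible inserted states}

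Let $\gamma$ be a large integer and put
\begin{gather*}
p=\frac1{4\gamma},\qquad\alpha=\gamma^{-4},\qquad b=\gamma^2,\qquad L=\gamma^4,\qquad z=\lceil208\ln\gamma\rceil,\\
\mu=p+(1-p)\lambda_0,\qquad w=\Big\lceil\frac{3z\mu}{2p}\Big\rceil=O(\gamma\ln\gamma).
\end{gather*}
Alice's input is a sequence of frames.
Frame $j$ is
\[
11\ 0^z\star0^z\ 11\ h_j.
\]
The \emph{signal} $\star$ is half of the state $(\alpha|00\rangle+|11\rangle)/\sqrt{1+\alpha^2}$, whose other half $R_j$ stays with Alice.
The \emph{header} $h_j$ lists the $b$ binary digits of $j\bmod2^b$, with $0$ written as $(01)^L$ and $1$ written as $(11)^L$.
Classical headers are also used for indexing in \cite{LTY}.
A frame has length $f=2z+5+2bL=O(\gamma^6)$.

Bob cuts the stream into \emph{periods} of equal length $O(\gamma^{13})$.
In each period he does the following.
\begin{itemize}
\item[1.] He discards $f^2/p$ slots.
\item[2.] On the next $w$ slots, called the \emph{window}, he applies a filter whose Kraus operator for success is
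\[
E=|0\rangle\langle0^w|+\alpha\sum_{i=1}^w|1\rangle\langle e_i|.
\]
This is a contraction because $\alpha^2w\leq1$. On success he keeps the output qubit.
\item[3.] He measures the next $b$ batches of $2L/p$ slots in the eigenbasis of $\sigma$. He reads a batch as the digit $1$ if it holds more than $(1-p)\lambda_1\cdot2L/p+3L/2$ ones, and as the digit $0$ otherwise.
\end{itemize}
The use of the small amplitude $\alpha$ on both sides is the quasi-distillation idea of \cite{HHH}.
Call a success \emph{correct} if the window holds the signal of some frame $j$, all its other symbols are $0$, and the digits read are those of $j\bmod2^b$.
With the signal in place $i$, the filter maps $\alpha|0\rangle|0^w\rangle+|1\rangle|e_i\rangle$ to $\alpha(|00\rangle+|11\rangle)$.
So after a correct success, $R_j$ and Bob's qubit are exactly in the state $|\Phi\rangle$.

\begin{lem}\label{period}
There is a constant $C_1$ such that the following holds for large $\gamma$.
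Condition on the positions, inserted symbols and outcomes in all earlier periods.
Then a period gives a correct success with probability at least $\gamma^{-C_1\gamma}$.
The probability of an incorrect success is at most $o(1)$ times that of a correct one, where $o(1)$ depends only on $\gamma$ and $\sigma$ and vanishes as $\gamma\to\infty$.
\end{lem}

\begin{proof}
The number of inputs discarded in step 1 is binomial with mean $f^2$.
For $0<|j|\leq f/2$, its Fourier coefficient at frequency $2\pi j/f$ has modulus at most
\[
\exp\big(-2(1-p)f^2\sin^2(\pi j/f)\big)\leq e^{-6j^2}.
\]
Hence it takes each residue modulo $f$ with probability at least $1/(2f)$.

Fix the first input not yet used when the window begins.
Let $J$ be binomial with parameters $w$ and $p/\mu$, so that $3z/2\leq\E J\leq3z/2+1$.
The probability that the window holds exactly $l$ inputs and that all its inserted symbols are $0$ is
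\[
\binom wlp^l\big((1-p)\lambda_0\big)^{w-l}=\mu^w\Pr(J=l).
\]
Allowing one inserted symbol to be $1$ multiplies this by at most $1+w$, since $\lambda_1\leq\lambda_0$.
The window holds at most one signal because $w<f$.
The filter can succeed only in the following three cases.

(i) The window holds a signal, and every other symbol is $0$.
The filter then succeeds with probability $2\alpha^2/(1+\alpha^2)\geq\alpha^2$.
This case occurs if the first unused input is the first $0$ of $0^z\star0^z$, the window holds between $z+1$ and $2z+1$ inputs, and all inserted symbols are $0$.
For large $\gamma$ we have $\Pr(z+1\leq J\leq2z+1)\geq1/2$.
So a success of this kind has probability at least $\mu^w\alpha^2/(4f)$.

(ii) The window holds a signal, one other symbol is $1$, and the rest are $0$.
The filter succeeds with probability at most $\alpha^4$.
The total contribution is at most $(1+w)\mu^w\alpha^4$.

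(iii) The window holds no signal, at most one $1$, and otherwise only $0$.
By the form of the frames, it then holds at most $z+1$ inputs.
The Chernoff bound gives $\Pr(J\leq z+1)\leq e^{-z/13}\leq\gamma^{-16}=\alpha^4$.
The contribution is again at most $(1+w)\mu^w\alpha^4$.

The ratio of the contributions of (ii) and (iii) to that of (i) is thus at most $8f(1+w)\alpha^2=O(\gamma^{-1}\ln\gamma)$.

In case (i), at most $z+2$ inputs lie between the end of the window and the header.
The later slots are independent of the window.
By the Chernoff bound, the following hold for all $i\leq b$, except with probability $e^{-\Omega(\gamma^2)}$.
The first $i$ batches hold $2iL$ inputs up to an error of $L/10$, and batch $i$ holds $(1-p)\lambda_1\cdot2L/p$ inserted ones up to an error of $L/10$.
The inputs in batch $i$ then contribute $L$ or $2L$ ones, according to the $i$th digit, up to an error of $L/5+2z+4$.
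The total error is below $L/2$, so all digits are read correctly.

Finally, $\mu\geq1/q$ and $w=O(\gamma\ln\gamma)$ give $\mu^w\alpha^2/(8f)\geq\gamma^{-C_1\gamma}$.
\end{proof}

When $N$ is much larger than $2^b$, a header no longer identifies its frame.
The next proof shows that the missing information costs little entropy.

\begin{lem}\label{lower}
There is a constant $C_2$ such that $Q_2(\Ins)\geq N\gamma^{-C_2\gamma}$ whenever $\gamma$ is a large integer, $t\leq\gamma N$ and $N\geq\gamma^{13}$.
\end{lem}

\begin{proof}
The $2\gamma N$ slots of Lemma \ref{stream} contain $n\geq N\gamma^{-13}$ complete periods.
On the exceptional event of that lemma, Bob declares all periods failed.
Since $e^{-N/6}\leq\gamma^{-C_1\gamma}/2$, each period still gives a correct success with probability at least $\gamma^{-C_1\gamma}/2$.
A success in a given period is still correct with probability $1-o(1)$.

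Let $B_i$ be Bob's qubit from period $i$, set to $|0\rangle$ on failure.
Let $Y_i$ record failure or the digits read.
Bob sends $Y=(Y_1,\dots,Y_n)$ to Alice, who holds all the references $R$.

Cut the slots into stretches of length $2^b$, and let the hidden classical variable $S$ list the number of inputs in each complete stretch.
On the exceptional event, let $S$ be a list of zeros.
Then $H(S)\leq2\gamma N(b+1)2^{-b}$.
Given $S$, the frame number of a signal in a given window lies in a known interval of at most $(2^b+w)/f+2\leq2^b$ integers.
So on a correct success, $Y_i$ and $S$ determine the frame number $j$.

Conditioned on success in period $i$, a channel acting on $RY_iS$ can therefore output a qubit whose joint state with $B_i$ has overlap $1-o(1)$ with $|\Phi\rangle$.
For large $\gamma$, such a state has conditional entropy at most $-1/2$.
A failure contributes zero.
By data processing, $H(B_i|RY_iS)\leq-\gamma^{-C_1\gamma}/4$.
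Since $S$ is classical, strong subadditivity gives
\[
H(B_1\cdots B_n|RY)\leq H(S)+\sum_{i=1}^nH(B_i|RY_iS)\leq\frac{2\gamma N(b+1)}{2^b}-\frac n4\gamma^{-C_1\gamma}.
\]
As $b=\gamma^2$, the first term is negligible compared with the second.
Fact \ref{cap} completes the proof.
\end{proof}

\subsection{Singular inserted states}

\begin{lem}\label{sing}
If $\sigma$ is singular and $t=o(N^2)$, then $\Ins$ carries an ebit.
\end{lem}

\begin{proof}
Relabel the eigenbasis so that $|1\rangle\in\ker\sigma$.
Alice uses only the span of $|0\rangle$ and $|1\rangle$.
Bob tests whether each slot lies in this span, and replaces it by $|0\rangle$ if it does not.
So we may assume that all inserted symbols are $0$.

Choose positive integers $\gamma\geq t/N$ and $L\to\infty$ with $L^2\gamma=o(N)$.
We use the $p$-stream of Lemma \ref{stream}, and put $w=L/p$.
Frame $j$ is now $\star\,0^{2L}1$, where the signal and $R_j$ are in the state $|\Phi\rangle$.
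We call the last symbol of a frame its delimiter.

The protocol has rounds.
Each round starts at the beginning of the stream or just after a delimiter, and both parties know the number $j$ of the next frame.
Bob applies to the next $w$ slots the filter
\[
E=w^{-1/2}\Big(|0\rangle\langle0^w|+\sum_{i=1}^w|1\rangle\langle e_i|\Big).
\]
On success they stop, and output $R_j$ and Bob's qubit.

On failure, Bob measures the number $u$ of ones in the window.
This observable commutes with $E^\dag E$.
Alice measures $R_j,\dots,R_{j+u}$ in the basis $|0\rangle,|1\rangle$, and announces the total number of ones in frames $j,\dots,j+u$.
The window holds at most $u$ delimiters, so the delimiter of frame $j+u$ lies beyond it.
Bob measures further slots until the number of ones seen in this round reaches the announced total.
He is then exactly at that delimiter.
The later slots are independent of the past, and their signals are untouched, so a new round can start.

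The number of inputs in a window is binomial with mean $L$.
With probability $1-o(1)$ it lies between $1$ and $2L+1$.
The filter then succeeds with probability $1/w$ and gives exactly $|\Phi\rangle$.
Otherwise the window is $0^w$ or holds a delimiter, and the filter succeeds with probability at most $1/w$.
Hence the first success gives $|\Phi\rangle$ with probability $1-o(1)$, and the mean number of rounds is at most $2w$.

If a window holds $l$ delimiters, then $u\leq2l+1$, so the round touches at most $2l+2$ frames.
Here $\E l\leq1/2$.
The mean number of inputs in all the frames touched is thus $O(wL)=O(L^2\gamma)=o(N)$.
With probability $1-o(1)$, the first $2\gamma N$ slots hold at least $N/4$ inputs, and the protocol ends within them.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of the main theorems}\label{prf}

\begin{proof}[Proof of Theorem \ref{main2}]
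The first inequality is Lemma \ref{lower} applied with $\lceil\gamma\rceil$, since $\lceil\gamma\rceil^{13}\leq\gamma^{14}$ for large $\gamma$.
The next two are Fact \ref{cap}, and the last is Lemma \ref{upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
Let $\sigma$ be invertible.
Put $C=3/c_1$ and first take $t=\lceil CN\ln N/\ln\ln N\rceil$.
Then $\gamma=t/N$ satisfies $c_1\gamma\ln\gamma=(3+o(1))\ln N$.
Lemma \ref{upper} gives $\log_2\Lambda(\Ins)\leq1/N$ for large $N$.
By (\ref{semi}), the same holds for every larger $t$.
By (\ref{dist}), the channel is within distance $1/N$ of an EB channel.

For the other direction, let $c=\min\{1/(3C_1),C/2\}$ and $\gamma=\lceil c\ln N/\ln\ln N\rceil$, and suppose that $t\leq\gamma N$.
For large $N$ we have $\gamma^{-C_1\gamma}\geq N^{-1/2}$, and the slots of Lemma \ref{stream} contain at least $N^{3/4}$ periods.
By Lemma \ref{period}, with probability $1-o(1)$ some period succeeds and the first success is correct.
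Since $2^b=2^{\gamma^2}>2\gamma N$, its header gives the frame number $j$ itself.
Bob announces $j$, and his qubit forms an ebit with $R_j$.
This proves statement 1.

If $\dim\ker\sigma=1$, then $\Delta$ is EB, and hence so is $\Ins\circ\Delta^{\otimes N}$.
Statement 2 follows from Lemmas \ref{square} and \ref{sing}.

If $\dim\ker\sigma\geq2$, Alice sends a state supported on $(\ker\sigma)^{\otimes N}$.
Bob measures $\{\Pi,\I-\Pi\}$ on each slot and discards the slots with outcome $\Pi$.
This recovers the input exactly and proves statement 3.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{conc}

This paper determines, for every fixed inserted state, the order of the number of uniformly random insertions that breaks entanglement.
The order depends only on whether the kernel of the state has dimension zero, one, or more.
For invertible states, long inputs and large insertion rates $\gamma$, the two-way capacities per qudit are positive but only $\gamma^{-\Theta(\gamma)}$.
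Together with Example \ref{exdel}, this shows that the equivalence of insertions and deletions does not extend to entanglement distribution.
Our upper and lower constants do not match.
We do not know whether the transition occurs sharply at a constant multiple of $N\ln N/\ln\ln N$.

\end{document}
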